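# How far the envelope order can be improved in multi-type selective assembly

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A selective assembly system sorts $I$ types of parts into $M$ matching classes, and the firm seeks the cheapest order with expected output $q$. For two types, Weber (2025) rescales the solution of a deterministic envelope problem and bounds the relative cost overage by $O(q^{-1/2})$. We ask how far this approach can be improved when $I$ is part of the input. With output weights at most one, let $\omega>0$ solve $\omega-\ln(1+\omega)=(M\ln I)/q$. Inflating the envelope solution by $1+\omega$ gives a feasible order with overage at most $\omega+1/q$. Our main result is a matching lower bound: for every fixed $\varepsilon>0$, guaranteeing an overage of $(1-\varepsilon)\omega$ is NP-hard, at every production scale where $(M\ln I)/q$ stays bounded. The lower bound needs one of two premises, a 2026 preprint result on sparsest cuts or the Small-Set Expansion Hypothesis. Under either one, and if P ≠ NP, the best polynomial-time guarantee for large lots and many types is asymptotically $\sqrt{2M\ln I/q}$, including the constant.

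**KEYWORDS** Approximation threshold; cost minimization; risk pooling; selective assembly

## 1. Introduction

Selective assembly joins parts only when they fall into the same matching class. Because class counts are random, some parts go unmatched, and the firm must order extra. Weber (2025) proposes a simple way to choose the order: replace each count by its mean, solve the resulting "envelope problem," and scale up the solution. For two part types he bounds the relative cost overage by $O(q^{-1/2})$. He also observes that expected output need not be concave, and he leaves a precise analysis of more than two types open.

The method appears wasteful, since it fixes the mix of parts before considering randomness. A different mix might concentrate production in a few classes, where the counts would be larger and the relative losses smaller. One might therefore expect a better algorithm to improve the exponent $1/2$, or at least the constant.

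We show that such a mix can remove almost all of the excess cost, but that detecting it is hard. For output weights at most one, both sides of the argument are governed by the solution $\omega$ of

$$
\omega-\ln(1+\omega)=\frac{M\ln I}{q}.
$$

Theorem 1 places the optimal cost between the envelope cost and $1+\omega+1/q$ times that cost, for any number of types. Theorem 2 shows that it is NP-hard to tell whether the optimum lies near the bottom or near the top of this interval. It applies when $I$ is part of the input and $(M\ln I)/q$ is bounded, and it rests on either of the two premises in Section 2.3. Under these conditions, no polynomial-time method improves the worst-case overage of the envelope approach by any fixed percentage, unless P = NP.

### 1.1. Literature

Much of the work on selective assembly concerns the design of classes (Mease *et al.*, 2004; Weber, 2021) or the matching of parts already measured (Coullard *et al.*, 1998). The ordering problem is due to Weber (2022, 2025). We know of no earlier lower bound on its approximability. Meijer *et al.* (2024) use extreme-value theory to size assembly systems with many statistically identical components. Barman *et al.* (2022) obtain a sharp threshold with a Poisson form for a different problem, maximum multi-coverage.

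Our reduction starts from graph partitioning. OpenAI (2026) gives a proof that uniform sparsest cut is NP-hard to approximate within any constant. Bonnet (2026) extracts the balanced version that we use, and Rashkovits (2026) derives a related gap. We need a much stronger gap, of the kind that Bansal and Khot (2009) obtain from a strengthened Unique Games Conjecture and Manurangsi (2018) obtains from the Small-Set Expansion Hypothesis. Lemma 3 derives it from Bonnet's version as well. That proof uses the induction method of Talagrand (1995). The link between vertex expansion and concentration in products is studied by Bobkov *et al.* (2000).

Lemma 1 is the standard maximal inequality (Boucheron *et al.*, 2013) applied to binomial counts. Zhu *et al.* (2025) bound the minimum of identically distributed binomials. Our converse, Lemma 2, allows unequal order quantities and is uniform in the lot size. It relies on Zubkov and Serov (2013).

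## 2. Model

### 2.1. Expected output

There are $I\ge2$ part types and $M\ge2$ classes, indexed by $\mathcal M=\{1,\dots,M\}$. A part of type $i$ costs $c_i>0$ and falls into class $m$ with probability $p_{i,m}>0$, independently of all other parts, where $\sum_m p_{i,m}=1$. An order $\boldsymbol x\in\mathbb N^I$ produces counts $X_{i,m}\sim\mathrm{Bin}(x_i,p_{i,m})$ and the expected output

$$
F(\boldsymbol x)=\sum_{m\in\mathcal M}\eta_mF_m(\boldsymbol x),\qquad F_m(\boldsymbol x)=\mathbb E\Big[\min_i X_{i,m}\Big].
$$

We choose the output unit so that all weights $\eta_m$ lie in $(0,1]$. For a target $q>0$, the optimal cost is

$$
C(q)=\min\{\mathbf c\cdot\boldsymbol x:\ \boldsymbol x\in\mathbb N^I,\ F(\boldsymbol x)\ge q\}.
$$

The *relative cost overage* of a feasible order $\boldsymbol x$ is $\mathbf c\cdot\boldsymbol x/C(q)-1$. This is Weber's model without the normal approximation. All input data are rational and encoded in binary.

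### 2.2. Envelope problem

The envelope output and the envelope cost are

$$
\bar F(\boldsymbol x)=\sum_m\eta_m\min_i p_{i,m}x_i,\qquad 
\bar C(q)=\min\{\mathbf c\cdot\boldsymbol x:\ \boldsymbol x\in\mathbb R_+^I,\ \bar F(\boldsymbol x)\ge q\}.
$$

Jensen's inequality gives $F\le\bar F$, so $\bar C(q)\le C(q)$. A minimizer $\bar{\boldsymbol x}$ can be found in polynomial time from the linear program with constraints $y_m\le p_{i,m}x_i$ and $\sum_m\eta_my_m\ge q$.

**Example 1.** With three or more types, this program cannot be replaced by the critical-grade formulas (13)–(14) of Weber (2025), contrary to Section 3.7 there. Take unit prices and weights, $q=1$, and the probability vectors $(0.5,0.5)$, $(0.8,0.2)$, $(0.2,0.8)$. The formulas give $(1.6,1,4)$ or $(1.6,4,1)$, at cost $6.6$. The vector $(1,2.5,2.5)$ has the same envelope output and costs $6$.

### 2.3. Complexity premises

Either of the following statements suffices for our lower bound.

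**Premise A** (Bonnet, 2026, Lemma 3, based on OpenAI, 2026). *For each fixed integer $h\ge1$, a polynomial-time reduction maps 3-CNF formulas to graphs with $\nu\ge2$ vertices and nonnegative rational edge weights, whose total is at most a constant $W$ depending only on $h$. If the formula is satisfiable, some cut has weight at most $1$ and at least $\nu/40000$ vertices on each side. Otherwise, the cut defined by any vertex set $U$ has weight at least $h|U|(\nu-|U|)/\nu^2$.*

**Premise B.** *For every fixed $\delta>0$, it is NP-hard to distinguish bipartite graphs with $n$ vertices per side that contain a complete bipartite subgraph with at least $(1/2-\delta)n$ vertices per side from those that contain none with at least $\delta n$ vertices per side.*

Premise A is stated unconditionally in its source. We label it a premise because it rests on recent preprints whose proofs we have not verified. Manurangsi (2018) proves that Premise B follows from the Small-Set Expansion Hypothesis of Raghavendra and Steurer (2010).

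## 3. Approximation threshold

### 3.1. Inflated envelope order

Define the *scale parameter* $\theta$ and the *inflation rate* $\omega=\omega(\theta)>0$ by

$$
\theta=\frac{M\ln I}{q},\qquad \omega-\ln(1+\omega)=\theta. \tag{1}
$$

The function $\omega(\cdot)$ is the inverse of an increasing convex function that vanishes at zero. Hence it is increasing, and

$$
\omega(a\theta)\ge a\,\omega(\theta),\qquad 0\le a\le1. \tag{2}
$$

The inequalities $\ln(1+a)\ge a-a^2/2$ and $e^a\ge1+a+a^2/2$, for $a\ge0$, give

$$
\sqrt{2\theta}\le\omega(\theta)\le\sqrt{2\theta}+\theta. \tag{3}
$$

**Lemma 1 (Class output).** *If $p_{i,m}x_i\ge\mu\ge0$ for all $i$, then for every $t>0$,*

$$
F_m(\boldsymbol x)\ge\frac{\mu(1-e^{-t})-\ln I}{t}.
$$

*In particular, $F_m(\boldsymbol x)\ge\mu-\sqrt{2\mu\ln I}$.*

The first bound is affine in $\mu$. It can therefore be summed over classes, however unevenly the output is spread among them.

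**Theorem 1.** *The order $\hat{\boldsymbol x}=\lceil(1+\omega)\bar{\boldsymbol x}\rceil$, rounded componentwise, is feasible, and*

$$
\bar C(q)\le C(q)\le\mathbf c\cdot\hat{\boldsymbol x}\le\Big(1+\omega+\frac1q\Big)\bar C(q). \tag{4}
$$

Its overage is thus at most $\omega+1/q$, regardless of prices and class probabilities. The rounding term satisfies $1/q\le\omega/(M\ln I)$, because $\omega\ge\theta$. In computations, $\omega$ can be rounded up to any desired precision.

**Remark 1 (Weber's scaling factor).** Lemma 1 and the Cauchy–Schwarz inequality give $F(\lceil\bar{\boldsymbol x}\rceil)\ge q(1-\sqrt{2\theta})$. As $\theta\to0$, Weber's factor $q/F(\lceil\bar{\boldsymbol x}\rceil)$ is therefore at most $1+\omega+O(\theta)$. The factor $1+\omega$ has the advantage that it requires no evaluation of $F$.

### 3.2. Lower bound

To cover all production scales at once, fix $\Theta>0$. A *target rule* assigns to each pair $(I,M)$ an integer $q\ge(M\ln I)/\Theta$, computable in time polynomial in $I$ and $M$. The target may be proportional to $M\ln I$, polynomially large, or exponentially large.

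**Theorem 2.** *Assume Premise A or Premise B. Fix $\varepsilon\in(0,1/2)$, $\Theta>0$, and a target rule. With $I$ and $M$ part of the input and $q$ given by the rule, it is NP-hard to distinguish between*

$$
C(q)\le(1+\varepsilon\omega)\,\bar C(q)\qquad\text{and}\qquad C(q)\ge\big(1+(1-\varepsilon)\omega\big)\,\bar C(q).
$$

*This holds even if $\eta_m\equiv1$ and all class probabilities lie in $[1/(KM),K/M]$, where $K$ depends only on $\varepsilon$ and $\Theta$.*

The difficulty thus persists when output is a physical count and all classes have comparable probabilities. Write $p_{\min}=\min_{i,m}p_{i,m}$.

**Corollary 1.** *Assume Premise A or Premise B, and P ≠ NP. When $I$ and $M$ are part of the input, no polynomial-time algorithm always returns a feasible order whose overage is at most*

1. *$(1-\varepsilon)\omega$, for a fixed $\varepsilon\in(0,1)$, even under a prescribed target rule;*
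2. *$(IM/p_{\min})^b\,q^{-1/2-\varepsilon}$, for fixed $b,\varepsilon>0$; or*
3. *a fixed constant.*

By (3) and part 1, the constant $\sqrt2$ in the large-lot guarantee $\sqrt{2M\ln I/q}$ cannot be lowered under these assumptions. By part 2, Weber's exponent cannot be improved even at the price of a polynomial factor. The next three subsections give the ingredients of the proof.

### 3.3. Necessary safety stock

When many types are scarce in the same class, each needs a surplus on average. Ordering unequal amounts does not avoid this.

**Lemma 2 (Safety stock).** *For each $\delta\in(0,1)$ there is a $k_0$ with the following property. Let $k\ge k_0$, $0<p\le\delta/4$, and $y\ge16/\delta^2$. If $X_j\sim\mathrm{Bin}(n_j,p)$, $j=1,\dots,k$, are independent and $\mathbb E[\min_jX_j]\ge y$, then*

$$
\frac1k\sum_{j=1}^k n_jp\ \ge\ y+(1-\delta)\,y\,\omega\Big(\frac{\ln k}{y}\Big).
$$

The factor $1-\delta$ multiplies only the surplus. This keeps the estimate sharp for arbitrarily large lots.

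### 3.4. Hidden pools of classes

Write $\|T\|$ for the *share* of a subset $T$ of a finite set, that is, the fraction of elements it contains. A *family* consists of sets $N_1,\dots,N_M\subseteq\mathcal M$ with $r\in N_r$. For $T\subseteq\mathcal M$, let

$$
T^+=\{r:\ N_r\cap T\ne\emptyset\}\supseteq T.
$$

In the assembly system below, raising output in the classes of $T$ requires additional parts from the groups indexed by $T^+$. Given $\alpha\in\{1/4,1/8,\dots\}$ and $\zeta\in(0,\alpha/2]$, call the family

- *poolable* if some $T$ satisfies $\alpha/2\le\|T\|\le\alpha$ and $\|T^+\|\le\|T\|+\zeta$;
- *rigid* if every $T$ with $\|T\|\ge\zeta$ satisfies $\|T^+\|\ge1-\zeta$.

**Lemma 3 (Hidden pool).** *Under Premise A or Premise B, for any fixed $\alpha$ and $\zeta$ as above, it is NP-hard to distinguish poolable from rigid families. One may require $M$ to exceed any fixed constant.*

Premise A separates two cut weights that may both be tiny relative to the total weight. Lemma 3 amplifies this into the difference between a set that barely grows and one that reaches almost everything.

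### 3.5. Hard assembly systems

Given a family and integers $K,b\ge2$, set $k=M^b$ and $\eta_m\equiv1$. For each $r\in\mathcal M$, create two groups of $k$ part types, so that $I=2Mk$. The *local* group has the *scarce set* $E=\{r\}$, and the *linking* group has the scarce set $E=N_r$. A type with scarce set $E$ has the class probabilities

$$
p_{i,m}=\begin{cases}p_E,&m\in E,\\ Kp_E,&m\notin E,\end{cases}
\qquad p_E=\frac1{|E|+K(M-|E|)}\in\Big[\frac1{KM},\frac1M\Big]. \tag{5}
$$

Given $q$, choose a rational $\beta\in[\omega,2\omega]$. The price is $p_E/(k(1+\beta))$ for a local type and $\beta p_E/(k(1+\beta))$ for a linking type.

Call $p_Ex_i$ the *level* of type $i$. If $u_r$ and $v_r$ are the average levels in the $r$th local and linking groups, then

$$
\mathbf c\cdot\boldsymbol x=\sum_{r\in\mathcal M}\frac{u_r+\beta v_r}{1+\beta}. \tag{6}
$$

**Lemma 4 (Cost gap).** *For any $\varepsilon\in(0,1/2)$ and $\Theta>0$, there are constants $\alpha,\zeta,K,b,M_0$ such that the following holds for all $M\ge M_0$ and all integers $q\ge(M\ln I)/\Theta$. The system has $\bar C(q)=q$. If the family is poolable, then $C(q)\le(1+\varepsilon\omega)q$. If it is rigid, then $C(q)\ge(1+(1-\varepsilon)\omega)q$.*

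The choice of $\beta$ balances two effects. Concentrating output by a factor $\xi\ge1$ can lower the relative surplus of local parts from $\omega$ to no less than about $\omega/\xi$. In a rigid family it also adds about $\beta(\xi-1)$ for linking parts, which cancels the saving. In a poolable family this addition is negligible.

**Example 2.** Lemma 4 needs no complexity premise. For large $M$, the family $N_r=\{r\}$ is poolable, and the family $N_r=\mathcal M$ is rigid. Both ends of the interval (4) are therefore approached by explicit systems.

## 4. Application

Consider a physical output target of $q=10{,}000$ units with $M=20$ classes. Theorem 1 gives the following guarantees, rounded up, for all prices and class probabilities.

| Part types $I$ | 2 | 4 | 16 | 256 |
|---|---|---|---|---|
| Overage bound $\omega+1/q$ | 5.4% | 7.7% | 11.0% | 15.7% |

For two types and under the normal approximation, Lemma 6 of Weber (2025) gives the bound $2\sqrt{(1-p_{\min})/(\pi p_{\min}q)}$. This is about 4.9% for equally likely classes and 11.2% for $p_{\min}=1\%$, and it diverges as $p_{\min}\to0$. Theorem 1 shows that rare classes need not weaken the guarantee.

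The lower bound limits general-purpose ordering methods. Its instances have many more types than classes, and their prices depend on the target. It does not exclude better methods for a fixed number of types, as in Weber's watchmaking application.

## 5. Conclusion

One linear program and one scalar equation give an order with relative cost overage at most $\omega+1/q$. Under either premise of Section 2.3, and unless P = NP, no polynomial-time method for arbitrarily many types guarantees $(1-\varepsilon)\omega$, at any scale where $(M\ln I)/q$ stays bounded. The envelope approach ignores savings from risk pooling, and in the worst case those savings cannot be detected efficiently.

We have not determined the threshold when $(M\ln I)/q$ grows with the size of the system. It also remains open whether the large-lot threshold changes when all price ratios are bounded.

## Appendix: Proofs

**Proof of Lemma 1.** By Jensen's inequality and the binomial moment-generating function,

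$$
e^{-tF_m(\boldsymbol x)}\le\sum_i\mathbb E\big[e^{-tX_{i,m}}\big]=\sum_i\big(1-p_{i,m}(1-e^{-t})\big)^{x_i}\le I\,e^{-\mu(1-e^{-t})}.
$$

Taking logarithms gives the first claim. The second is trivial for $\mu=0$. For $\mu>0$, use $1-e^{-t}\ge t-t^2/2$ and $t=\sqrt{2(\ln I)/\mu}$. □

**Proof of Theorem 1.** Let $y_m=\min_ip_{i,m}\bar x_i$, so that $\sum_m\eta_my_m\ge q$. Apply Lemma 1 with $\mu=(1+\omega)y_m$ and $t=\ln(1+\omega)$. Since $\sum_m\eta_m\le M$, equation (1) gives

$$
F(\hat{\boldsymbol x})\ge\frac{\omega q-M\ln I}{\ln(1+\omega)}=q.
$$

For every $i$, we have $q\le\sum_m\eta_mp_{i,m}\bar x_i\le\bar x_i$. Hence $\hat x_i\le(1+\omega+1/q)\bar x_i$, which proves (4). □

**Proof of Theorem 2.** Take the constants of Lemma 4 and apply Lemma 3 with $M\ge M_0$. Build the system of Section 3.5, with $q$ given by the target rule. The number $I=2M^{b+1}$ and the bit length of $q$ are polynomial in $M$, and a suitable $\beta$ can be computed in polynomial time. Lemma 4 gives the two cost bounds, and (5) gives the range of the probabilities. □

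**Proof of Corollary 1.** For part 1, apply Theorem 2 with $\varepsilon'<\varepsilon/(2+\omega(\Theta))$. Then

$$
\big(1+(1-\varepsilon)\omega\big)(1+\varepsilon'\omega)<1+(1-\varepsilon')\omega.
$$

An algorithm with overage $(1-\varepsilon)\omega$ on the systems of that theorem would separate its two cases through the cost of the returned order. For parts 2 and 3, it therefore suffices to find a target rule under which the proposed guarantee is at most $\omega/2$ on these systems.

For part 2, take $\Theta=1$ and $q=(IM)^a$ with a large fixed integer $a$. The claim follows from $IM/p_{\min}\le K(IM)^2$ and $\omega\ge q^{-1/2}$.

For part 3, take a large integer $\Theta$ and $q=\lceil M\lceil\log_2I\rceil/\Theta\rceil$. We may require $M\ge\Theta$, and then $\omega\ge\theta\ge\Theta/6$. □

**Proof of Lemma 2.** Let $\Phi$ be the standard normal distribution function and $\mathrm{KL}$ the binary relative entropy. Zubkov and Serov (2013) prove that, for $X\sim\mathrm{Bin}(n,p)$ and integers $1\le z\le np$,

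$$
\mathbb P(X\le z)\ge\Phi\Big(-\sqrt{2n\,\mathrm{KL}(z/n\,\|\,p)}\Big). \tag{7}
$$

Define $H(z,u)=u-z-z\ln(u/z)$, with $H(0,u)=u$. This function is jointly convex, is increasing in $u\ge z$, and satisfies $H(z,u)\le(u-z)^2/u$. Moreover,

$$
n\,\mathrm{KL}(z/n\,\|\,p)=\int_z^{np}\frac{v-z}{v(1-v/n)}\,dv\le\frac{H(z,np)}{1-p}. \tag{8}
$$

Put $\ell=\ln k$, which we may assume is at least $2$. Put $d=y\,\omega(\ell/y)$, so that $H(y,y+d)=\ell$.

Suppose the conclusion fails. Every mean $n_jp$ is at least $y$. By Markov's inequality applied to the numbers $n_jp-y$, there is a set $J$ of at least $\delta k/2$ indices with

$$
n_jp\le u:=y+(1-\delta/2)d.
$$

Let $z=\lfloor y-\sqrt y\rfloor\ge1$ and $a=2(y-z)/\delta$. Then $a\le4\sqrt y/\delta\le y$, and

$$
(z,u)=(1-\delta/2)\,(y,y+d)+(\delta/2)\,(y-a,y).
$$

Convexity gives $H(z,u)\le(1-\delta/2)\ell+8/\delta$. For $j\in J$, the quantity in (8) is therefore at most $(1-\delta/4)\ell+11/\delta$. Since $\ln\Phi(-x)\sim-x^2/2$ as $x\to\infty$, inequality (7) yields

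$$
\mathbb P(X_j\le z)\ge k^{-1+\delta/5},\qquad j\in J,
$$

once $k$ exceeds a constant depending only on $\delta$.

Fix $j_0\in J$. By (3), $d\le\sqrt{2y\ell}+\ell\le2\ell\sqrt y$. Hence

$$
\mathbb E[(X_{j_0}-z)_+]\le u-z+\sqrt u\le5\ell\sqrt y.
$$

The minimum exceeds $z$ only if $X_j>z$ for all $j\in J\setminus\{j_0\}$. By independence,

$$
\mathbb E\Big[\min_jX_j\Big]\le z+5\ell\sqrt y\,\exp\!\big(-(\delta k/2-1)k^{-1+\delta/5}\big).
$$

For $k\ge k_0(\delta)$, the right-hand side is less than $z+\sqrt y\le y$, a contradiction. □

**Proof of Lemma 3.** Replacing every element by the same number of copies preserves both poolability and rigidity, if each copy of $r$ is assigned all copies of the elements of $N_r$. This settles the claim about $M$. Steps 1–5 use Premise A, and Step 6 uses Premise B.

*Step 1: A base space.* Take a graph from Premise A, with vertex set $V$, integer $W$, and $h$ to be chosen in Step 5. Merge any parallel edges and round each weight $w_e$ up to a multiple of $\nu^{-2}$. The total weight is now at most $W+1$. The balanced cut in the satisfiable case has weight at most $2$, and the lower bound in the unsatisfiable case persists. Set

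$$
\Gamma=h(W+2),\qquad s=\frac h{8\Gamma}\le\frac1{16}.
$$

Let $\Omega$ consist of the following subsets of $V$, with copies treated as distinct elements:

- $\Gamma\nu$ copies of each singleton;
- $\nu^2w_e$ copies of each edge $e$;
- $\nu^2$ copies of $V$.

Put $\gamma=\nu^2/|\Omega|\in[1/(2\Gamma),1/\Gamma]$. The copies of $V$ have share $\gamma$, and those of an edge $e$ have share $\gamma w_e$. Together, all copies of these two kinds have share at most $1/h$. The copies of any one singleton have share between $1/(2\nu)$ and $1/\nu$.

For $a,a'\in\Omega$, write $a\sim a'$ if they intersect. For $A\subseteq\Omega$, let $A^+$ be the set of elements that intersect a member of $A$.

*Step 2: Expansion in the unsatisfiable case.* We claim that

$$
\|A^+\setminus A\|\ge2s\,\|A\|\,(1-\|A\|),\qquad A\subseteq\Omega. \tag{9}
$$

Let $Z=A^+\setminus A$ and $B=\Omega\setminus A^+$. The claim is immediate if $A$ or $B$ is empty. Otherwise, let $U$ be the union of the members of $A$, and put $u=|U|/\nu$. Members of $B$ avoid $U$, so $U$ is a nonempty proper subset of $V$. All copies of $V$ and of edges leaving $U$ lie in $Z$. Thus

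$$
\|Z\|\ge\gamma\big(1+hu(1-u)\big).
$$

The singletons in $A$ have share at most $u$, and those in $B$ have share at most $1-u$. The other members of $A\cup B$ have share at most $1/h$. Hence $\|A\|\|B\|\le u(1-u)+1/h$, and so

$$
\|Z\|\ge\gamma h\,\|A\|\|B\|\ge4s\,\|A\|\,(1-\|A\|-\|Z\|).
$$

Since $4s\le1$, rearranging proves (9).

*Step 3: Concentration in the unsatisfiable case.* For $r,v\in\Omega^t$, let $d(r,v)$ count the coordinates with $r_j\not\sim v_j$, and put $d(r,T)=\min_{v\in T}d(r,v)$. We show that, for nonempty $T\subseteq\Omega^t$ and uniformly random $r$,

$$
\mathbb E\big[(1+s)^{d(r,T)}\big]\le\frac1{\|T\|}. \tag{10}
$$

First consider any $g:\Omega\to[1,1+s]$. Let $G(a)=\max_{a'\sim a}g(a')$, and let $\Delta=\mathbb E|g(a)-g(a')|$ for independent uniform $a,a'$. Integrating (9) over the level sets of $g$ gives $\mathbb E[G-g]\ge s\Delta$. As $(1+s)^2\le2$, it follows that $\mathbb E[1/g-1/G]\ge s\Delta/2$. On the other hand,

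$$
\mathbb E[g]\,\mathbb E[1/g]=1+\frac12\,\mathbb E\bigg[\frac{(g(a)-g(a'))^2}{g(a)g(a')}\bigg]\le1+\frac{s\Delta}2.
$$

Because $\mathbb E[g]\ge1$, these two bounds imply

$$
\mathbb E[g]\,\mathbb E[1/G]\le1. \tag{11}
$$

We now prove (10) by induction on $t$, the case $t=0$ being trivial. Let $T_a=\{v':(v',a)\in T\}$ and $\tau=\max_a\|T_a\|$, and define

$$
g(a)=\max\{1,\ (1+s)\|T_a\|/\tau\}.
$$

We have $d((r',a),T)\le d(r',T_{a'})$ whenever $a'\sim a$, and $d((r',a),T)\le1+d(r',T_{a'})$ for every $a'$. With the convention $1/0=\infty$, the induction hypothesis gives

$$
\mathbb E_{r'}\big[(1+s)^{d((r',a),T)}\big]\le\min\Big\{\frac{1+s}\tau,\ \min_{a'\sim a}\frac1{\|T_{a'}\|}\Big\}=\frac{1+s}{\tau\,G(a)}.
$$

Average over $a$ and use $\|T\|\le\tau\,\mathbb E[g]/(1+s)$. Then (11) yields (10).

For an integer $R\ge1$, define the family

$$
\mathcal M=\Omega^t,\qquad N_r=\{v:\ d(r,v)\le R\}.
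$$

Clearly $r\in N_r$. By (10) and Markov's inequality, in the unsatisfiable case every nonempty $T$ satisfies

$$
1-\|T^+\|\le\frac{(1+s)^{-R}}{\|T\|}. \tag{12}
$$

*Step 4: A pool in the satisfiable case.* Let $S$ be one side of the balanced cut. Let $A\subseteq\Omega$ consist of the elements contained in $S$, and let $Z$ consist of those meeting both sides. Then $\|Z\|\le3/\Gamma$, and both $\|A\|$ and $1-\|A\|$ are at least $1/80000$.

Let $n_A(v)$ and $n_Z(v)$ count the coordinates of $v$ in $A$ and in $Z$. For uniform $v$, the variable $n_A(v)$ is binomial, and its point probabilities are at most $\kappa/\sqrt t$ for an absolute constant $\kappa$. If $\kappa/\sqrt t\le\alpha/2$, there is therefore an integer $j$ such that $T=\{v:n_A(v)\ge j\}$ has share in $[\alpha/2,\alpha]$.

An element that intersects a member of $A$ belongs to $A\cup Z$. Thus $r\in T^+$ implies $n_A(r)+n_Z(r)\ge j-R$. In that case, either $n_A(r)\ge j-2R$ or $n_Z(r)>R$. Bounding the latter event by Markov's inequality gives

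$$
\|T^+\|\le\|T\|+\frac{2R\kappa}{\sqrt t}+\frac{3t}{\Gamma R}. \tag{13}
$$

*Step 5: Parameters.* Fix an integer $L\ge4\kappa/\zeta$, which does not depend on $h$, and set

$$
R=\Big\lfloor\frac{\zeta\Gamma}{6L^2}\Big\rfloor,\qquad t=L^2R^2.
$$

Since $\Gamma\ge2h$, for large $h$ we have $R\ge\zeta\Gamma/(12L^2)\ge1$. Then $\kappa/\sqrt t\le\alpha/2$, and each error term in (13) is at most $\zeta/2$. The satisfiable case therefore gives a poolable family.

Also $sR\ge\zeta h/(96L^2)$, so $(1+s)^R\ge\zeta^{-2}$ for large $h$. By (12), the unsatisfiable case then gives a rigid family. The numbers $h,\Gamma,R,t$ depend only on $\alpha$ and $\zeta$, so the reduction takes polynomial time.

*Step 6: Premise B.* Write $\alpha=2^{-t}$ and take a graph from Premise B with a small $\delta\le\zeta/t$. We may assume $n\ge1/\delta$.

Choose a maximal matching of nonadjacent left–right pairs. The unmatched vertices form a complete bipartite subgraph. If it has at least $\delta n$ vertices per side, the second case of Premise B is excluded, and we output a fixed poolable family. Otherwise, delete fewer than $\delta n$ edges to complete the matching. Identify both sides with $[n]=\{1,\dots,n\}$ along it, and set

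$$
\mathcal M=[n]^t,\qquad N_r=\{v:\ \text{left vertex }v_j\text{ is not adjacent to right vertex }r_j\text{ for every }j\}.
$$

Then $r\in N_r$.

In the first case of Premise B, a complete bipartite subgraph $A\times A'$ remains with $(1/2-2\delta)n\le|A|\le n/2$ and $|A'|\ge(1/2-\delta)n$. The set $T=A^t$ satisfies

$$
(1/2-2\delta)^t\le\|T\|\le\alpha,\qquad\|T^+\|\le(1/2+\delta)^t.
$$

For small $\delta$, the family is poolable.

In the second case, we claim that any $T,T'\subseteq[n]^t$ with shares at least $t\delta$ contain points $v\in T$ and $r\in T'$ with $v\in N_r$. For $t=1$ this is the defining property of that case, which survives edge deletions. For $t>1$, each of the two sets has a share of at least $\delta$ of first coordinates whose sections have share at least $(t-1)\delta$. Choose a nonadjacent pair of such coordinates and apply induction to their sections. Taking $T'=\mathcal M\setminus T^+$ shows that the family is rigid. □

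**Proof of Lemma 4.** Choose a positive $\delta\le\min\{\varepsilon/12,\ 1/(3\omega(\Theta))\}$. Then choose admissible constants, in this order, with

$$
\alpha\le\delta^2,\qquad K\ge\frac2{\alpha\delta^2},\qquad \zeta\le\min\Big\{\frac{\alpha\delta}2,\ \frac\delta{K(1+\omega(\Theta))}\Big\},\qquad b\ge\frac2\delta.
$$

Put $\lambda=q/M$ and $y_0=16/\delta^2$. The choice of $b$ ensures that $\ln k\ge(1-\delta)\ln I=(1-\delta)\theta\lambda$. Since $\lambda\ge(\ln I)/\Theta$, we can take $M_0$ so large that

$$
M\ge4/\delta^2,\qquad k\ge k_0(\delta),\qquad y_0\le\delta\lambda.
$$

*Envelope cost.* Class $r$ belongs to the scarce sets of both $r$th groups. Thus $u_r,v_r\ge\min_ip_{i,r}x_i$, and (6) gives $\mathbf c\cdot\boldsymbol x\ge\bar F(\boldsymbol x)$. Setting all levels to $\lambda$ gives envelope output $q$ at cost $q$. Hence $\bar C(q)=q$.

*Poolable families.* Let $T$ witness poolability. Set $y_m=Y$ on $T$ and $y_m=Y/K$ elsewhere, with $Y$ chosen so that the $y_m$ average to $\lambda$. Then $Y\|T\|\le\lambda$ and $Y\le2\lambda/\alpha$, so

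$$
\frac1M\sum_m\sqrt{y_m}\le\sqrt{\alpha\lambda}+\sqrt{\frac{2\lambda}{\alpha K}}\le2\delta\sqrt\lambda.
$$

Let $s=3\delta\omega\le1$. For each type with scarce set $E$, order

$$
x_i=\Big\lceil(1+s)\max_{m\in E}y_m\,/\,p_E\Big\rceil.
$$

The numbers $y_m$ differ by a factor of at most $K$, so (5) gives $p_{i,m}x_i\ge(1+s)y_m$ for all $i$ and $m$. By Lemma 1 and (3),

$$
\frac{F(\boldsymbol x)}q\ge1+s-2\delta\sqrt{2\theta(1+s)}\ge1+s-2\sqrt2\,\delta\omega\ge1.
$$

The order is therefore feasible.

The value $\max_{m\in N_r}y_m$ exceeds $y_r$ only for $r\in T^+\setminus T$. Its average over $r$ is thus at most $\lambda+\zeta Y\le(1+\delta)\lambda$. Rounding adds at most $1/M$ to each level, and hence at most $1$ to the cost (6). Finally, $q\omega\ge\sqrt{2qM\ln I}\ge1/\delta$. Altogether,

$$
\frac{\mathbf c\cdot\boldsymbol x}q\le(1+s)(1+\delta\beta)+\frac1q\le1+8\delta\omega\le1+\varepsilon\omega.
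$$

*Rigid families.* Let $\boldsymbol x$ be feasible and put $y_m=F_m(\boldsymbol x)$, so that the $y_m$ average to at least $\lambda$. We may assume $\mathbf c\cdot\boldsymbol x\le(1+\omega)q$. By (6), some type then has level at most $(1+\omega)\lambda$. Consequently, $y_m\le K(1+\omega)\lambda$ for every $m$.

Let $z$ be the $\lceil\zeta M\rceil$th largest of the $y_m$. Fewer than $\zeta M$ of them exceed $z$, so

$$
z\ge\frac1M\sum_m\min\{y_m,z\}\ge\lambda-\zeta K(1+\omega)\lambda\ge(1-\delta)\lambda. \tag{14}
$$

Put $\xi=\max\{1,z/\lambda\}$. Then $(1-\delta)\xi\lambda\le z\le\xi\lambda$ and $z\ge y_0$.

By (2), the function $D(y)=y\,\omega((\ln k)/y)$ is nondecreasing. For $0<y\le z$, it satisfies

$$
D(y)\ge y\,\omega\Big(\frac{(1-\delta)\theta}\xi\Big)\ge(1-\delta)\frac{\omega y}\xi. \tag{15}
$$

Consider the $r$th local group. Its $k$ counts in class $r$ are independent binomials with a common success probability at most $1/M\le\delta/4$. Their expected minimum is at least $y_r$. If $y_r\ge y_0$, Lemma 2 gives $u_r\ge y_r+(1-\delta)D(y_r)$. Otherwise we still have $u_r\ge y_r$. In both cases, (15) and the monotonicity of $D$ give

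$$
u_r\ge y_r+(1-\delta)^2\,\frac\omega\xi\,\big(\min\{y_r,z\}-y_0\big).
$$

Averaging and using (14), we obtain

$$
\frac1M\sum_ru_r\ge\lambda\Big(1+(1-4\delta)\frac\omega\xi\Big). \tag{16}
$$

For the linking groups, let $T=\{m:y_m\ge z\}$. Since $\|T\|\ge\zeta$, rigidity gives $\|T^+\|\ge1-\zeta\ge1-\delta$. If $r\in T^+$, the $r$th linking group is scarce in a class with expected output at least $z$. Lemma 2 and (15) then give

$$
v_r\ge z+(1-\delta)D(z)\ge(1-\delta)^3\lambda(\xi+\omega).
$$

Hence

$$
\frac1M\sum_rv_r\ge(1-4\delta)\,\lambda\,(\xi+\omega). \tag{17}
$$

Because $\beta\ge\omega$ and $\xi\ge1$, we have $\omega/\xi+\beta\xi\ge\omega+\beta$. Substituting (16) and (17) into (6), and using $\beta\le2\omega$, yields

$$
\frac{\mathbf c\cdot\boldsymbol x}q\ge\frac{1+(1-4\delta)(\omega+\beta+\beta\omega)}{1+\beta}\ge1+\omega-4\delta(\omega+\beta)\ge1+(1-\varepsilon)\omega.
$$

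This holds for every feasible order, which proves the bound on $C(q)$. □
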